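# Who learns whom: the secrecy policies that a team can enforce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two teams of recursive players, the guards and the spies, try to predict each other's behaviour. A policy is an arbitrary Boolean condition on which members of either team learn which members of the other. We prove that, when all outputs are public, the guards can enforce a policy against all spies if and only if they win an explicit finite game, and that deciding this is PSPACE-complete. The same game settles the problem for consistent, accountable and simpleminded guards. When each guard hears only some of the spies, rules of protection are characterised by a reachability condition, but the general problem is undecidable, already for two guards.

**Keywords:** Inductive inference, Interactive learning, Secrecy, Team learning, Decidability

## 1. Introduction and motivation

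In Gold's model of learning [6], the source of the data takes no notice of the learner. Montagna and Osherson [9] replaced the source by a second player. Case and Kötzing [4] let two players announce programs for each other's behaviour, and found a player who cannot be learned without learning back. Skapinakis [14] carried this result over to $n$ players, showed that one player can protect another, and showed that several methodological restrictions weaken a player. He asked what happens when teams face teams, when players have roles other than protection, when restrictions are combined, and when access to the conversation is unequal.

These questions have a common form. One team, the *guards*, wants some condition on who learns whom to hold, whatever the other team, the *spies*, may do. The condition might say that every successful spy is learned back, that the whole team is exposed once a third of it succeeds, or that a given guard learns in certain cases and in no others. We call such a condition a *policy*. This work determines all the policies that can be enforced in an open conversation.

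Our main results are the following.

- If all outputs are public, a policy is enforceable exactly when the guards win a finite game (Theorem 3.2). Deciding this is PSPACE-complete (Theorem 3.6).
- Consistency costs the guards nothing, whereas accountable and simpleminded guards can serve only as bait (Theorem 4.1).
- For any pattern of access, a set of protection rules is enforceable exactly when it meets a condition that can be tested in polynomial time (Theorem 5.1).
- For two guards who hear different spies, enforceability of general policies is undecidable (Theorem 5.2).

Apart from [4,14], the closest work concerns teams that do not interact. The non-union theorem [2,3] says that two learners cannot always be merged into one. Pitt [10] and Pitt and Smith [11] showed that $n$ learners, of which $t$ must succeed, are worth exactly $\lfloor n/t\rfloor$ learners of which one must succeed. Our guards adapt the idea, familiar from that work, of ranking learners by how long they have been reliable and amalgamating their programs (see also [5]). Finite games were used to decide inclusions between learning criteria by Kummer and Stephan [7] and, for one-shot teams, by Ambainis, Apsītis, Freivalds and Smith [1]. An inclusion asks that success be converted into success, while a policy may prescribe any relation between the two patterns of successes and failures. Theorem 5.2 is in the spirit of the undecidability of distributed synthesis [12], although a policy cannot refer to individual outputs or stages.

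## 2. Background

We refer to Soare [15] for computability and to [4,14] for interactive learning. Recursive functions are total, and $\phi_e$ is the partial recursive function with code $e$. We write $f[m]$ for the string $f(0),\dots,f(m-1)$ and $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$. Tuples and strings are identified with numbers. "Almost all" means all but finitely many.

### 2.1. Teams and policies

A *player* is a recursive function. In an interaction, each player $v$ produces a sequence $p_v$, its *behaviour*. Here $p_v(0)=0$ and, for $m\ge1$, $p_v(m)$ is the value of $v$ on the strings $p_u[m]$, $u\neq v$. The output $p_v(m)$ is read as a tuple containing one *conjecture* $p_v(m)_u$ about each other player $u$.

We say that $v$ *learns* $u$, and write $L(v,u)$, if $p_v(m)_u$ is a code for $p_u$ for almost all $m$. This is the criterion $\mathtt{XBc}$ of [4,14].

Divide the players into a finite nonempty set $G$ of guards and a finite nonempty set $H$ of spies. The behaviours of the spies form a recursive sequence of tuples $s=(s_h)_{h\in H}$ with $s_h(0)=0$. We call any such sequence a *script*. Every script is produced by some spies, namely those who recite it. Quantifying over spies is therefore the same as quantifying over scripts, and private communication among the spies makes no difference.

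A *network* assigns to each guard $g$ the set $H_g\subseteq H$ of spies that it hears. The restriction $v$ of the script to $H_g$ is the *view* of $g$, and $p_g(m)$ must be a recursive function of $v[m]$. The *open environment* of [14] is the case where every $H_g$ is $H$. In that case guards gain nothing from hearing one another, since their outputs can be computed from the script.

The elements of $I=H\times G$ are *attacks* and those of $J=G\times H$ are *replies*. Once the guards are fixed, a script $s$ determines the sets
$$S(s)=\{(h,g)\in I: L(h,g)\},\qquad T(s)=\{(g,h)\in J: L(g,h)\}.$$

**Definition 2.1.** A *policy* is a set $P\subseteq 2^I\times2^J$. It is *enforceable* if there are guards such that $(S(s),T(s))\in P$ for every script $s$.

We present policies as propositional formulas in the atoms $L(h,g)$ and $L(g,h)$. For instance, Theorem 3.3 of [14] says that one guard $g$ can enforce $\bigwedge_h (L(h,g)\to L(g,h))$.

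### 2.2. Recursion theoretic tools

We use the s-m-n theorem without mention, and Kleene's recursion theorem with parameters (KRT) to let a construction use its own code. Fix an injective recursive function $\mathrm{pad}$ with $\phi_{\mathrm{pad}(e,t)}=\phi_e$. A player *tags* an output with $t$ by replacing its first conjecture $e$ with $\mathrm{pad}(e,t)$. The functions conjectured do not change, and the tag can be recovered by a search.

A guard with view $v$ is *transparent* if its tags at stages $1,2,\dots$ are the successive bits of $1^{v(0)}0\,1^{v(1)}0\cdots$. This can be arranged, because $v[m]$ determines at least $m$ bits. Decoding the tags gives the following form of the main idea of [4].

**Lemma 2.2.** *There is a recursive function* $\mathrm{mir}$ *such that, if $e$ is a code for the behaviour of a transparent guard, then $\mathrm{mir}(e)$ is a code for its view.*

A property $R$ of sequences is $\Sigma_3$ if some machine halts with oracle $v''$ exactly when $R(v)$ holds. We need Post's theorem and the $\Sigma_3$-completeness of cofiniteness, in their uniformly relativised form [15, Chapter IV]:

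$(\ast)$ *From such a machine one can compute an index $d$ such that, for all $v$, the $v$-r.e. set $W_d^v$ is cofinite if and only if $R(v)$ holds.*

Let $E$ be a recursive function from strings to codes. A code $e$ is *refuted* on $v$ if $\phi_e(x){\downarrow}\ne v(x)$ for some $x$. Let $A_m$ be the set of $n\le m$ such that $E(v[n])$ is refuted by a computation with $x<m$ taking at most $m$ steps. We say that $E$ has an *alarm* at stage $m$ if $A_m\neq A_{m-1}$. This can be decided from $v[m]$. There are infinitely many alarms exactly when $E(v[n])$ is refuted for infinitely many $n$.

The next lemma lets a guard switch its own success on or off.

**Lemma 2.3.** *Given a recursive $E$, a $\Sigma_3$ property $R$ and a coordinate $h$, one can effectively find a recursive $E'$ such that, for every view $v$:*

1. *if $R(v)$ fails, then $E'(v[m])$ is a code for the empty function for infinitely many $m$;*
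2. *if $R(v)$ holds and almost all $E(v[m])$ are codes for $v$, then almost all $E'(v[m])$ are codes for $v_h$.*

**Proof.** Take $d$ from $(\ast)$ and put $e=E(v[m])$. If there is an alarm at stage $m$, let $E'(v[m])$ be a code for the empty function. Otherwise let it be the following program. On input $x$, run the machine that halts when $m\in W_d$, answering its oracle queries by running $\phi_e$. If it halts, return coordinate $h$ of $\phi_e(x)$.

Item 2 follows from $(\ast)$. Item 1 is clear if there are infinitely many alarms. If there are finitely many, then $\phi_e\subseteq v$ for almost all $m$, so the simulation never receives a false answer. It then diverges whenever $m\notin W_d^v$, which happens infinitely often. □

## 3. Open interaction

Throughout this section, every guard hears every spy.

### 3.1. The game

**Definition 3.1.** Let $I,J$ be finite sets and $P\subseteq2^I\times2^J$. The game $\Gamma(I,J,P)$ is played by Spy and Guard in two phases.

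*Listing.* In round $k=1,2,\dots$, Spy either stops or lists a new element $i_k\in I$. Guard answers each listing with a possibly empty set $B_k\subseteq J\setminus(B_1\cup\dots\cup B_{k-1})$. Let $c$ be the number of elements listed when Spy stops.

*Activation.* Initially $S=T=\emptyset$. In each of $c$ rounds, Spy *activates* a new listed element by adding it to $S$. Guard then replaces $T$ with a set $T'$ such that
$$T\subseteq T'\subseteq B_u\cup\dots\cup B_c,\qquad\text{where } u=\min\{t:i_t\in S\}.$$

Guard wins if $(S,T)\in P$ at the start of the second phase and after each of its rounds. Otherwise Spy wins.

Intuitively, the list consists of the attacks that are refuted only finitely often, in the order of their last alarms. A reply in $B_k$ trusts the first $k$ of them, so it can succeed as soon as one of these does. The second phase reflects the fact that success is a $\Sigma_3$ event. Guards can respond to its occurrence, but cannot take a response back.

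**Theorem 3.2.** *In the open environment, a policy $P$ is enforceable if and only if Guard has a winning strategy in $\Gamma(I,J,P)$.*

The game is finite, so one side has a winning strategy. The next two subsections treat the two cases.

### 3.2. Enforcing a policy

**Proof of Theorem 3.2, sufficiency.** Fix a winning strategy for Guard. All guards will be transparent. For an attack $i=(h,g)$ and $m\geq1$, put
$$E_i(s[m])=\mathrm{mir}(s_h(m-1)_g).$$
Call $i$ *sound* if $E_i$ has finitely many alarms on $s$. If $i\in S(s)$, then almost all $E_i(s[m])$ are codes for $s$, so $i$ is sound.

At stage $m$, order $I$ by the time of the latest alarm, earliest first. Use time $0$ if there has been no alarm, and break ties in a fixed way. Give this list to Guard's strategy and let $B^m_1,B^m_2,\dots$ be its answers. For $j\in B_k^m$, let $E_j(s[m])$ be the program that runs in parallel the programs $E_i(s[m])$ of the first $k$ attacks, and returns the first value found. If $j$ lies in no $B^m_k$, let it be a code for the empty function.

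For large $m$, the list begins with the sound attacks in a fixed order $i_1,\dots,i_c$. Hence $B^m_k$ equals a fixed set $B_k$ for each $k\le c$. Moreover, for large $m$ no program $E_{i_t}(s[m])$ with $t\le c$ is refuted. It follows that
$$\text{if } j\in B_k,\ k\le c \text{ and } S(s)\cap\{i_1,\dots,i_k\}\ne\emptyset,\text{ then almost all } E_j(s[m]) \text{ are codes for } s. \tag{1}$$

By KRT we may use a code for the guards being defined. The statement $C(N,i)$, that all conjectures of attack $i$ from stage $N$ on are correct, is then $\Pi_2$ in $s$. So the following can be done with oracle $s''$. Find $i_1,\dots,i_c$, list them against Guard's strategy, and stop. Then go through all pairs $(N,i)$. The first time that $C(N,i)$ is found to hold for a given $i$, activate $i$ and let Guard's strategy respond. Let $R_j(s)$ be the $\Sigma_3$ property that $j$ enters $T$ in this process.

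For $j=(g,h)$, guard $g$ forms its conjectures about $h$ by applying Lemma 2.3 to $E_j$, $R_j$ and $h$. Its conjectures about other guards are codes for the empty function. These guards are total whichever code is supplied, so the use of KRT is legitimate.

The process activates exactly the elements of $S(s)$. Let $T^*$ be the last value of $T$. Since Guard's strategy is winning, $(S(s),T^*)\in P$. If $j\notin T^*$, then $j\notin T(s)$ by item 1 of Lemma 2.3. If $j\in T^*$, the rules of the game give the hypothesis of (1), so $j\in T(s)$ by item 2. Thus $T(s)=T^*$. □

### 3.3. Breaking a policy

For the converse, the guards are arbitrary. We first turn the interaction into a problem of predicting next values, following Podnieks' description of behaviourally correct learning [13]. A partial function $\psi$ on strings *predicts* $f$ if $\psi(f[n]){\downarrow}=f(n)$ for almost all $n$.

**Lemma 3.3.** *Fix the guards. From codes for partial recursive functions $\psi_i$, $i\in I$, one can effectively obtain a computable map $f\mapsto s^f$ and partial recursive functions $\chi_j$, $j\in J$, such that, for every recursive $f$, the sequence $s^f$ is a script and:*

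- (a) *if $\psi_i$ predicts $f$, then $i\in S(s^f)$;*
- (b) *if $\psi_i(f[n]){\uparrow}$ for infinitely many $n$, then $i\notin S(s^f)$;*
- (c) *if $j\in T(s^f)$, then $\chi_j$ predicts $f$.*

**Proof.** We define $s^f(m)$, for $m\geq1$, from $f[m]$, using KRT to refer to the map being defined. Every spy tags its output with $f[m]$. For $i=(h,g)$, spy $h$ conjectures the following program about $g$. On input $x$, extend $f[m]$ by repeatedly appending the value of $\psi_i$, until the string has length at least $x$. Compute the corresponding part of the script, and return the output of $g$ at stage $x$. This gives (a) and (b).

Let $j=(g,h)$. A string $\sigma$ of length $n$ determines the conjecture $e$ of $g$ about $h$ at stage $n$. Let $\chi_j(\sigma)$ be the last entry of the tag of $\phi_e(n+1)$, if this exists. This gives (c). □

**Lemma 3.4.** *From $\Sigma_3$ sentences $A_1,\dots,A_k$ one can compute indices of r.e. sets $C_1,\dots,C_k$ such that $C_t$ is cofinite whenever $A_t$ is true, while the union of the $C_t$ with $A_t$ false is coinfinite.*

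**Proof.** Split $\mathbb N$ into infinite recursive sets $N_Z$, one for each $Z\subseteq\{1,\dots,k\}$. By $(\ast)$, choose an r.e. set $V_Z\subseteq N_Z$ that is cofinite in $N_Z$ exactly when some $A_t$ with $t\in Z$ is true. Put
$$C_t=\bigcup_{Z\ni t}V_Z\cup\bigcup_{Z\not\ni t}N_Z.$$
If $A_t$ is true, this set is cofinite. If $Z$ is the set of indices of the false sentences, then the infinite set $N_Z\setminus V_Z$ is disjoint from every $C_t$ with $t\in Z$. □

**Proof of Theorem 3.2, necessity.** Suppose that some guards enforce $P$ and that Spy has a winning strategy.

We first show that $(\emptyset,\emptyset)\in P$. Apply Lemma 3.3 with every $\psi_i$ empty, so that $S(s^f)=\emptyset$ for all recursive $f$. Choose $\sigma$ so as to maximise the number of $j$ for which $\chi_j$ is undefined on all extensions of $\sigma$. Every other $\chi_j$ is defined somewhere above each extension of $\sigma$. By searching, we obtain a recursive $f\supseteq\sigma$ that contradicts each of these infinitely often. Then $T(s^f)=\emptyset$ by (c), as required.

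It follows that Spy's strategy begins by listing some $i_1$. We now enumerate functions $\psi_i$. By KRT, the construction may use its own code, and hence the scripts $s^f$ and the functions $\chi_j$ that Lemma 3.3 associates with these $\psi_i$.

*The construction.* At a given moment, a string is *fresh* if no $\psi_i$ has yet been defined on it or on any of its extensions. We say that $\psi_i$ *agrees with $\tau$ above $\sigma$* if, whenever $\sigma\subseteq\rho\subsetneq\tau$, the value $\psi_i(\rho)$ is so far undefined or equal to $\tau(|\rho|)$.

Algorithm 3.1 receives a fresh string $\sigma$ and a position
$$\alpha=(i_1,B_1,\dots,i_{k-1},B_{k-1},i_k)$$
reached by Spy's strategy. Its aim is to make a reply in some $B_l$, $l<k$, predict wrongly, without making any of $i_1,\dots,i_l$ do so. Each call uses its own r.e. sets $C_1,\dots,C_k$, which are specified below.

> **Algorithm 3.1: $\mathrm{Refute}(\alpha,\sigma)$.**
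>
> Set $\tau:=\sigma$. For $n=0,1,2,\dots$, perform the following cycle.
>
> 1. Set $B:=J\setminus(B_1\cup\dots\cup B_{k-1})$. While Spy's strategy answers the position $(\alpha,B)$ by listing some $i$, do the following. Set $(\tau,l,j):=\mathrm{Refute}((\alpha,B,i),\tau)$. If $l<k$, **return** $(\tau,l,j)$. Otherwise remove $j$ from $B$.
> 2. Set $D_n:=B$ and $\rho_n:=\tau$. Then set $\tau:=\rho_n0$.
> 3. For each $t\le k$, define $\psi_{i_t}(\rho):=\tau(|\rho|)$ on all $\rho$ with $\sigma\subseteq\rho\subsetneq\tau$ other than $\rho_0,\dots,\rho_n$. Also define $\psi_{i_t}(\rho_r):=0$ for each $r\le n$ that enters $C_t$ within $n$ steps.
> 4. Look for $r\le n$, $l<k$ and $j\in B_l$ such that $\chi_j(\rho_r)$ halts within $n$ steps and $\psi_{i_1},\dots,\psi_{i_l}$ are all still undefined on $\rho_r$. If they exist, **return** $(\rho_r v,l,j)$, where $v=\chi_j(\rho_r)+1$.

The construction consists of the call $\mathrm{Refute}((i_1),\text{empty string})$. All values of the $\psi_i$ not defined in its course are left undefined.

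To specify the sets $C_t$ of a call, consider the following computation with oracle $\emptyset''$. Find the first set $B_k$ that equals $D_n$ for infinitely many $n$, and diverge if there is none. Let $f=\bigcup_n\rho_n$ and start enumerating the $\Sigma_3$ set $T(s^f)$. Spy's strategy stops at $(\alpha,B_k)$, so play the activation phase from that position. Spy follows his strategy. On Guard's turn, wait until the enumerated part of $T(s^f)$ includes a set $T'$ that is a legal move and satisfies $(S,T')\in P$, and play it.

Let $A_t$ say that this computation activates $i_t$, and take $C_1,\dots,C_k$ from Lemma 3.4. Their indices can be computed from the code of the construction and the serial number of the call. The algorithm runs the $\chi_j$ and the enumerations of the $C_t$ only for a bounded number of steps. So a cycle can fail to end only if one of its subcalls fails to return.

*What a call returns.* A call defines values only on extensions of its $\sigma$. We claim that, if it returns, then it returns $(\rho v,l,j)$ where:

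- $l<k$, $j\in B_l$, $\sigma\subseteq\rho$ and $\chi_j(\rho){\downarrow}\neq v$;
- $\rho v$ is fresh;
- $\psi_{i_1},\dots,\psi_{i_l}$ agree with $\rho v$ above $\sigma$.

Argue by downward induction on $k\le|I|$. As long as the call continues, its current $\tau$ is fresh between subcalls, and $\psi_{i_1},\dots,\psi_{i_k}$ agree with $\tau$ above $\sigma$. Indeed, steps 2 and 3 preserve this, and so does a subcall that returns $l=k$. In particular, step 3 never conflicts with an earlier definition. A subcall that returns $l=k$ has $j\in B$, so the loop in step 1 makes finitely many subcalls.

For a return in step 1, the claim follows from this invariant and the induction hypothesis. For a return in step 4, note that $\rho_r$ was fresh when it was named. All later definitions were made on initial segments of $\rho_r$ or on extensions of $\rho_r0$. As $v>0$, the string $\rho_rv$ is fresh. Agreement holds below $\rho_r$ by the invariant, and at $\rho_r$ by the test in step 4. This proves the claim.

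*The contradiction.* The first call has $k=1$, so it cannot return. Since the depth of calls is at most $|I|$, there is a call that never returns although all its subcalls do. Fix it. It performs infinitely many cycles, and $f=\bigcup_n\rho_n$ is recursive.

Consider the oracle computation attached to this call. Every move that it makes for Guard respects $P$, yet Spy's strategy is winning. So the computation must wait forever on one of Guard's turns. Let $S^*\neq\emptyset$ be the set activated by then, and let $u$ be least with $i_u\in S^*$.

We have $S(s^f)=S^*$. If $i_t\in S^*$, then $C_t$ is cofinite, so $\psi_{i_t}$ predicts $f$ by step 3, and (a) applies. If $t\le k$ and $i_t\notin S^*$, then $\psi_{i_t}(\rho_r){\uparrow}$ for the infinitely many $r\notin C_t$. If $i$ is not listed in $\alpha$, then $\psi_i(\rho_r){\uparrow}$ for all $r$. In these two cases (b) applies.

The guards enforce $P$, so $(S^*,T(s^f))\in P$. Also, $T(s^f)$ includes Guard's current set. Since the computation waits forever, $T(s^f)$ is not a legal move. Hence some $j\in T(s^f)$ lies outside $B_u\cup\dots\cup B_k$. By (c), $\chi_j$ predicts $f$.

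Suppose that $j\notin B_1\cup\dots\cup B_k$. Then $j$ was removed from $B$ in each of the infinitely many cycles with $D_n=B_k$. Each removal comes with a new wrong prediction of $\chi_j$ along $f$, which is impossible.

Thus $j\in B_l$ for some $l<u\le k$. The sentences $A_1,\dots,A_l$ are all false, so infinitely many $r$ lie outside $C_1\cup\dots\cup C_l$. For a large such $r$, the computation $\chi_j(\rho_r)$ halts, and none of $\psi_{i_1},\dots,\psi_{i_l}$ is ever defined on $\rho_r$. The call therefore returns in step 4, a contradiction. □

### 3.4. Consequences

Questions of secrecy between teams are now questions of finite combinatorics. For example, the guards can enforce exact reciprocity, $L(h,g)\leftrightarrow L(g,h)$, for all pairs at once. Guard answers the listing of $(h,g)$ with $\{(g,h)\}$, and adds $(g,h)$ to $T$ when $(h,g)$ is activated. We can also count the guards needed to expose a whole team.

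**Corollary 3.5.** *Let $\mathcal F$ be a family of nonempty sets of attacks, and let $\nu$ be the largest number of pairwise disjoint members of $\mathcal F$. The policy "if all attacks in some member of $\mathcal F$ succeed, then some guard learns every spy" is enforceable if and only if $|G|\ge\nu$.*

**Proof.** Let $|G|\geq\nu$. Whenever the attacks listed since his last nonempty answer include a member of $\mathcal F$, Guard answers $\{g\}\times H$ for an unused $g$. Otherwise he answers $\emptyset$. This uses at most $\nu$ guards. In the second phase he always plays the largest legal set. If $S$ includes a member of $\mathcal F$, then one of $B_u,\dots,B_c$ is nonempty, so he wins.

Let $|G|<\nu$. Spy lists $\nu$ disjoint members of $\mathcal F$, one after another. For one of them, the union of the answers given while it is being listed includes no set $\{g\}\times H$. Spy stops at the end of that member and activates its elements first. □

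Thus exactly $\lfloor n/t\rfloor$ guards are needed to expose a team of $n$ spies whenever $t$ of them learn a given guard, in analogy with [11]. General policies are much harder to analyse.

**Theorem 3.6.** *Deciding whether a policy is enforceable in the open environment is PSPACE-complete, even for a single guard.*

**Proof.** The game has at most $2|I|+1$ rounds, with moves of polynomial size, so it can be solved in polynomial space.

For hardness, we reduce from the truth of quantified Boolean formulas $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\theta$ [16]. Take one guard and $2n+1$ spies. Name the attacks $a,x_k^0,x_k^1$, and name $2n$ of the replies $y_k^0,y_k^1$, for $1\le k\le n$. The policy says the following for each $0\le r\le n$. If $S$ consists of $a$ and exactly one of $x_k^0,x_k^1$ for each $k\le r$, then $T$ consists of exactly one of $y_k^0,y_k^1$ for each $k\le r$. If moreover $r=n$, then the superscripts satisfy $\theta$.

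If the formula is true, Guard answers the listing of $a$ with $J$. He changes $T$ only when $S$ has the stated form, and then follows Skolem functions for the formula. If the formula is false, Spy lists all of $I$, activates $a$, and then follows a winning strategy for the universal quantifiers. □

The proof of Theorem 3.2 also applies to ordinary identification. Recall that a recursive $M$ $\mathtt{Bc}$-identifies $f$ if almost all $M(f[m])$ are codes for $f$.

**Corollary 3.7.** *Let $I,J$ be any finite sets. Guard wins $\Gamma(I,J,P)$ if and only if, for all machines $(M_i)_{i\in I}$, there are machines $(N_j)_{j\in J}$ such that every recursive $f$ satisfies*
$$(\{i:M_i\ \mathtt{Bc}\text{-identifies } f\},\ \{j:N_j\ \mathtt{Bc}\text{-identifies } f\})\in P.$$

**Proof.** If Guard wins, use Section 3.2 with $f$ as the script and $E_i=M_i$. For the converse, let $M_i$ read $f(0)$ as a code for a tuple $(\psi_i)_{i\in I}$, and conjecture the function obtained from the data by iterating $\psi_i$. Given the $N_j$, put $\chi_j(\sigma)=\phi_{N_j(\sigma)}(|\sigma|)$. Then (a)–(c) of Lemma 3.3 hold for all $f$ that begin with a code for the tuple. Section 3.3 applies, with the string consisting of this code in place of the empty string. □

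## 4. Special players

We remain in the open environment and consider the restrictions studied in [14]. A guard is *consistent* if each conjecture reproduces the data received so far. It is *accountable* if each conjecture is defined at some point not yet observed. It is *simpleminded* if there is a recursive $b$ such that, in every interaction, almost all its conjectures about a player $u$ are at most $b(\min\{e:\phi_e=p_u\})$.

**Theorem 4.1.** *Let each guard be unrestricted or subject to one of these restrictions. Let $J_0$ be the set of replies of the unrestricted and the consistent guards. Then $P$ is enforceable by such guards if and only if Guard wins $\Gamma(I,J_0,P\cap(2^I\times 2^{J_0}))$.*

**Proof.** Suppose that Guard wins, and follow Section 3.2 with $J_0$ in place of $J$. Before tagging its output, a consistent guard patches each conjecture with the data received. Correct conjectures stay correct. The empty function becomes a finite function, and so stays incorrect. Accountable and simpleminded guards alternate between fixed codes for the constants $0$ and $1$, tagged with the bits that make them transparent. They conjecture only total functions, use finitely many codes, and learn nobody.

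For the converse, we modify Lemma 3.3 so that always $T(s^f)\subseteq J_0$. Section 3.3 then applies with $J_0$ in place of $J$.

Let $g$ be simpleminded and let $h$ be a spy. Every finite history of the spies has an extension above which the conjectures of $g$ about $h$ are bounded. Otherwise, a search would produce a script on which they are unbounded. The codes below the bound compute finitely many functions, and one further output of $h$ can differ from all of them. Repeating this for every such pair gives a finite history after which no simpleminded guard can learn any spy. Overwrite the first stages of every $s^f$ with this history.

Now let $g$ be accountable. For its conjecture $e$ about $h$ at stage $n$, a search finds a point $x\ge n$ with $\phi_e(x){\downarrow}$. At any stage $m$ beyond the fixed history, only finitely many of the conjectures made at stages $n\leq m$ have $x=m$. Spy $h$ avoids all their values by including a suitable extra number in its tag. Hence $g$ does not learn $h$. Neither modification affects (a)–(c). □

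So an accountable or simpleminded guard can never be relied on to learn. It is still fully useful as bait, since whoever predicts it exposes the script to the other guards.

## 5. Restricted access

We now allow an arbitrary network $(H_g)_{g\in G}$. Policies may still mention every attack and every reply.

### 5.1. Protection rules

A *protection rule* $S\Rightarrow(g,h)$ says that $g$ learns $h$ whenever all attacks in the set $S\subseteq I$ succeed. A guard may be able to learn a spy that it does not hear, because another spy's conjectures give that spy away.

A *leak from $h$ to $g$* is a nonempty sequence of distinct attacks $(h_1,g_1),\dots,(h_r,g_r)$ with
$$h_1\in H_g,\qquad h_{t+1}\in H_{g_t}\ \ (t<r),\qquad h\in H_{g_r}.$$
Whether a set of attacks contains a leak is a question of reachability in a graph. The following condition can therefore be tested in polynomial time.

**Theorem 5.1.** *In any network, a conjunction of protection rules is enforceable if and only if, for any two of its rules $S\Rightarrow(g,h)$ and $S'\Rightarrow(g,h)$ with the same conclusion, possibly equal, $S\cap S'$ contains a leak from $h$ to $g$.*

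**Proof.** Suppose that the condition holds, and make all guards transparent. For a leak $(h_1,g_1),\dots,(h_r,g_r)$ from $h$ to $g$, put $e_1(m)=\mathrm{mir}(s_{h_1}(m)_{g_1})$. Let $e_{t+1}(m)$ be the program that computes $\phi_{e_t(m)}(m)$, extracts from it the conjecture $e$ of $h_{t+1}$ about $g_{t+1}$, and runs $\mathrm{mir}(e)$. If all attacks in the leak succeed, then by induction almost all $e_t(m)$ are codes for the view of $g_t$. The *program of the leak* at stage $m+1$ computes coordinate $h$ of $\phi_{e_r(m)}$.

Guard $g$ makes the following conjecture about $h$. On input $x$, look for a rule $S\Rightarrow(g,h)$ such that the programs of all leaks from $h$ to $g$ inside $S$ halt on $x$ with a common value, and return that value. Suppose that the premise of some rule $S'\Rightarrow(g,h)$ holds. At all late stages the search ends, since $S'$ qualifies. Its result is correct, since every candidate $S$ shares a leak with $S'$.

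Conversely, fix any guards and suppose that $S\cap S'$ contains no leak from $h$ to $g$. Let $K$ be the set of spies from which $S\cap S'$ does contain a leak to $g$, and let $W=K\cup H_g$. Then $h\notin K$, and
$$x\in W\text{ and }(x,g')\in S\cap S'\quad\text{imply}\quad H_{g'}\subseteq K.\tag{2}$$

Using KRT, we define strings $\tau_0\subseteq\tau_1\subseteq\cdots$ and scripts $s^{w,f}$, for $w\in\{1,2\}$ and $f$ recursive. At stage $m$, a conjecture *of kind 1* about $g'$ is a code for its behaviour on $s^{1,\tau_m0^\infty}$. A conjecture *of kind 2* is a code for its behaviour on $s^{2,\bigcup_n\tau_n}$, and may be partial if the union is finite. Both codes can be written down without running them.

In $s^{w,f}$, a spy outside $W$ always uses kind $w$. A spy $x\in W$ uses kind 1 about $g'$ if $(x,g')\in S$, and kind 2 otherwise. In addition, $h$ tags its output at stage $m$ with $f[m]$.

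The sequences of the spies in $K$ depend on neither $w$ nor $f$, and the view of $g$ does not depend on $w$. As in Lemma 3.3, we therefore obtain a single partial recursive $\chi$ that predicts $f$ whenever $g$ learns $h$ on $s^{1,f}$ or on $s^{2,f}$.

Let $\tau_0$ be empty. If $\chi(\tau_m0^t)$ halts within $m$ steps for some $t\le m$, take the least such $t$ and obtain $\tau_{m+1}$ by appending $\chi(\tau_m0^t)+1$ to $\tau_m0^t$. Otherwise let $\tau_{m+1}=\tau_m$.

If the strings stabilise at $\tau$, take $f=\tau0^\infty$. All attacks in $S$ succeed on $s^{1,f}$. If they do not stabilise, take $f=\bigcup_m\tau_m$. Then all attacks in $S'$ succeed on $s^{2,f}$, since those using kind 2 are correct by definition, and those using kind 1 are correct by (2). In neither case does $\chi$ predict $f$, so one of the two rules is violated. □

### 5.2. Undecidability

No effective criterion covers all policies in all networks. The reason is that a spy can describe a view of one guard, in which another spy describes a view of a second guard, and so on. The depth of this nesting can serve as a counter.

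**Theorem 5.2.** *It is undecidable whether a policy is enforceable in a given network, even when there are two guards and each spy is heard by exactly one of them.*

**Proof.** We use machines with two counters, a finite set $Q$ of states, an initial state $q_0$ and a halting state $q_*$. For $q\neq q_*$, a transition is $\delta(q,Z)=(r,d_1,d_2)$. Here $Z\subseteq\{1,2\}$ is the set of counters equal to zero, $r$ is the next state, and counter $k$ changes by $d_k\in\{1,-1\}$, with $d_k=1$ if $k\in Z$.

Halting from $(q_0,0,0)$ is undecidable. Indeed, an ordinary two-counter machine [8] is simulated by doubling the counters and taking two steps per instruction. We construct a policy that is enforceable exactly when the machine does not halt.

*The policy.* There are two sides. On one, guard $g$ hears the spies $a,b,c,x_1,x_2,z_1,z_2$ and $w_q$, for $q\in Q$. On the other, guard $g'$ hears primed copies of these spies. Put
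$$\mathrm{Start}=L(a,g)\wedge L(b,g)\wedge\neg L(c,g),\qquad \mathrm{Run}=L(a,g)\wedge L(c,g)\wedge\neg L(b,g),$$
and define $\mathrm{Start}'$ and $\mathrm{Run}'$ likewise. An atom involving only one side depends only on that side's view. We may therefore speak of Start views and Run views.

The policy consists of the following conditions, for $k\in\{1,2\}$, together with their copies with the sides exchanged.

1. $L(x_k',g)\to L(g',x_k)$.
2. $\mathrm{Start}\wedge\mathrm{Run}'\wedge L(x'_k,g)\to L(g',z'_k)$.
3. $\mathrm{Run}\wedge\mathrm{Run}'\wedge L(x'_k,g)\to \neg L(g',z'_k)$.
4. $\mathrm{Start}\wedge\mathrm{Run}'\wedge L(x'_1,g)\wedge L(x'_2,g)\to L(g',w'_{q_0})$.
5. For each transition $\delta(q,Z)=(r,d_1,d_2)$,
$$\mathrm{Run}\wedge\mathrm{Run}'\wedge L(g,w_q)\wedge\big(Z=\{k:L(g,z_k)\}\big)\wedge M_1\wedge M_2\to L(g',w'_r),$$
where $M_k$ is $L(x'_k,g)$ if $d_k=1$, and $L(g,x'_k)$ if $d_k=-1$.
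6. $\neg L(g,w_{q_*})$.

A recursive sequence of outputs for $x_k$ or $x_k'$ *reports* a view $u$ of the opposite guard if almost all its conjectures about that guard are codes for its behaviour on $u$. Every view is reported by some sequence. We call the sequence of $x_k$ or $x'_k$ in a view the *$k$th register* of that view.

*If the machine halts, the policy is not enforceable.* Suppose that $g,g'$ enforce it. By KRT, any two registers occur together in some Run view. Indeed, let $a$ and $c$ constantly conjecture a code for the resulting behaviour of the guard, and let $b$ conjecture the empty function. The same argument gives Start views.

Say that a $k$th register *represents* $0$ if it reports a Start view. It represents $n+1$ if it reports a Run view whose $k$th register represents $n$. We show that each configuration $(q,n_1,n_2)$ reached by the machine has a Run view, on one of the sides, whose registers represent $n_1,n_2$ and in which the guard learns its spy $w_q$. For $(q_0,0,0)$ this follows from condition 4.

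Let $v$ be such a view, say on the side of $g$, with $q\neq q_*$. Let $u_k$ be the view of $g'$ that witnesses that the $k$th register represents $n_k$. Apply conditions 1–3, with the sides exchanged, to the script formed by $v$ and $u_k$. They give two facts about $g$ on the view $v$. First, $L(g,z_k)$ holds exactly when $n_k=0$. Second, almost all conjectures of $g$ about $x'_k$ are codes for the $k$th register of $u_k$.

Let $(r,d_1,d_2)$ be the next transition. Form a Run view $v'$ of $g'$ whose $k$th register reports $v$ if $d_k=1$, and equals the $k$th register of $u_k$ if $d_k=-1$. Its registers represent $n_1+d_1$ and $n_2+d_2$. Condition 5, applied to $v$ and $v'$, gives $L(g',w'_r)$. This completes the induction. When the machine reaches $q_*$, condition 6 is violated.

*If the machine does not halt, the policy is enforceable.* We construct transparent guards, using their codes by KRT. By transparency, a register reports at most one view.

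Given a view, search in a fixed order for a stage $N$ and a spy among $b,c$ (or $b',c'$) whose conjectures about its guard are all correct from $N$ on. Call the view *initial* if the search ends with $b$, and *later* if it ends with $c$. No view is both. Start views are initial and Run views are later.

Give a $k$th register the *value* $0$ if it reports an initial view. Give it the value $n+1$ if it reports a later view whose $k$th register has value $n$. A register has at most one value.

If a register of a view $v$ has a value, this value can be found with oracle $v''$. Search for a code for a reported view, together with a stage from which the report is correct. Each candidate is checked by a $\Pi_2$ question. Then search for the type of that view, and repeat if it is a later view. Hence the following properties of views are $\Sigma_3$:

- $R_k$: the $k$th register has value $0$;
- $R_q$: the registers have values $n_1,n_2$ such that the machine reaches $(q,n_1,n_2)$.

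We describe $g$, and $g'$ is symmetric. Let $E$ apply $\mathrm{mir}$ to the latest conjecture of $a$ about $g$. The conjectures of $g$ about $z_k$ and $w_q$ come from Lemma 2.3, applied to $E$ with $R_k$ and $R_q$ respectively. So $L(g,z_k)$ implies $R_k$ and $L(g,w_q)$ implies $R_q$, and on Run views both converses hold. For its conjecture about $x'_k$, guard $g$ applies $\mathrm{mir}$ to the latest conjecture of $x_k$ about $g'$, and takes the coordinate $x'_k$.

Condition 1 follows from Lemma 2.2, and conditions 2–4 follow from the definition of value. Condition 6 holds because $q_*$ is never reached.

Suppose that the premise of condition 5 holds. Then the registers of $g$ have values $n_1,n_2$, the machine reaches $(q,n_1,n_2)$, and $Z=\{k:n_k=0\}$. If $d_k=1$, the $k$th register of $g'$ reports the view of $g$, which is a later view, so it has value $n_k+1$.

If $d_k=-1$, then $n_k>0$. So the $k$th register of $g$ reports a view whose $k$th register $\xi$ has value $n_k-1$. Almost all conjectures of $g$ about $x'_k$ are codes for $\xi$. Since $L(g,x'_k)$ holds, $\xi$ is the actual $k$th register of $g'$.

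In both cases the $k$th register of $g'$ has value $n_k+d_k$. The Run view of $g'$ therefore satisfies $R_r$, and $L(g',w'_r)$ follows. □

## 6. Conclusion

In an open conversation, three devices suffice to enforce every enforceable policy. The guards make their behaviour reveal what they have heard, rank the spies' predictions by their latest errors, and switch their own success by $\Sigma_3$ conditions. Theorem 3.2 shows that no other method achieves more. Once two guards hear different parts of the conversation, no algorithm can tell which policies are enforceable, although protection rules keep a simple description.

Three questions remain open. Our policies do not mention whether a player learns a teammate, and we do not know whether the open problem stays decidable when they do. A transparent guard is hard for its own team to learn, so another construction would be needed. Theorem 5.2 uses two disjoint sets $H_g$, and it is natural to ask whether decidability returns when these sets are linearly ordered by inclusion. Finally, the policy in that theorem sometimes requires a guard to fail. Is enforceability decidable, in all networks, for policies that are preserved when the guards learn more and the spies learn less?
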